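# Repairing Decision-Making Programs with $O(1/\varepsilon)$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A repair must be good on a whole input distribution, yet a synthesizer sees only samples. Distribution-guided inductive synthesis (DIGITS) comes within distance $\varepsilon$ of any robust repair, with probability $1-\delta$, after $O((k\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ samples, where $k$ is the VC dimension of the repair model. Known ways of removing the factor $\log(1/\varepsilon)$ either restrict the repair model or produce programs outside it. We remove this factor for *every* repair model of finite VC dimension, while enumerating only programs of the model: $O((k^3+\log(1/\delta))/\varepsilon)$ samples suffice. The dependence on $\varepsilon$ and $\delta$ is optimal. For sketches with $p$ real-valued holes, we give an explicit procedure that needs $1.6(2p+\ln(1/\delta))/\varepsilon$ samples, regardless of the size of the program. This is optimal up to an absolute constant.

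## 1 Introduction

In probabilistic program repair, we are given a program $P$, a distribution on its inputs, and a postcondition, such as a fairness requirement, that $P$ violates. We must choose a correct program close to $P$ from a set $R$ of permitted repairs.

Albarghouthi, D'Antoni, and Drews [1] introduced this problem together with the DIGITS algorithm. DIGITS draws $n$ inputs, synthesizes one member of $R$ for each realizable labeling of them, and passes these candidates to a verifier. Their convergence theorem says that if $R$ has VC dimension $k$ and

$$n\ \ge\ \mathrm{VCcost}(\varepsilon,\delta,k)=\frac1\varepsilon\Big(4\log_2\frac2\delta+8k\log_2\frac{13}{\varepsilon}\Big),$$

then any fixed $\hat P\in R$ is, with probability at least $1-\delta$, within distance $\varepsilon$ of some candidate. That candidate is correct if $\hat P$ is sufficiently robust.

The factor $\log(1/\varepsilon)$ can be removed if candidates may be majority votes of programs [15,17]. A majority vote, however, is usually not a permitted repair, and robustness within $R$ says nothing about it. The factor can also be removed when $R$ has a bounded Helly-type parameter [6]. In this paper, we show that neither concession is needed.

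**Technique: Probe-Guided Enumeration.** Our procedure, *probe-guided enumeration* (PGE), maintains a finite partition of $R$ and repeats three phases.

- *Sampling:* It draws short blocks of inputs and uses them to divide the input space into finitely many cells.
- *Synthesis:* For every partial labeling of the cells, it finds either finitely many programs that nearly implement the labeling on average, or finitely many *probes* that refute it.
- *Refinement:* It splits the classes of programs according to their outputs on samples and probes.

**Theory: Convergence Without the Logarithm.** We prove that PGE converges with

$$O\Big(\frac{k^2\log(2kk^*)+\log(1/\delta)}{\varepsilon}\Big)$$

samples, where $k^*<2^{k+1}$ is the dual VC dimension of $R$. The proof adapts ideas from Chernikov's proper sample compression scheme [9], as we detail in Sect. 7. This is a result about sample size: PGE produces a very long list, and we make no claim about its running time.

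**Application: Repairing Sketches.** The repair models implemented in [1] are sketches with real-valued holes. For these we give a second, explicit procedure. Its sample size is linear in the number $p$ of holes, and for a fixed sketch and confidence it lists $O(\varepsilon^{-p})$ candidates.

**Contributions.** Our results are the following.

- We remove the factor $\log(1/\varepsilon)$ from the convergence theorem of [1] for all repair models of finite VC dimension, at a cost polynomial in $k$ (Theorem 1 and Corollary 1).
- We show that $1.6(2p+\ln(1/\delta))/\varepsilon$ samples suffice for every sketch with $p$ holes (Theorem 2).
- We give a lower bound that matches the first result in $\varepsilon$ and $\delta$, and the second in all parameters (Theorem 3). The best dependence on $k$ for general models remains open.

## 2 Illustrative Example

We first show why the algorithm, and not only its analysis, has to change.

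**Repair Model.** The following sketch accepts a single applicant. Its hole ranges over $\{1,\dots,M\}$, and its VC dimension is 1.

```
fun hire(id)
  return id == ●
```

**One Candidate per Labeling.** We use a known argument about proper learning [6,10]. Let $M=\lceil1/\varepsilon\rceil$. Choose the target identifier $i$ uniformly, and let inputs be uniform on the other identifiers. Every other program is at distance $1/(M-1)>\varepsilon$ from the target.

DIGITS can find the target only under the all-false labeling, for which it makes one guess. Given the samples, $i$ is uniform among the unseen identifiers. So the guess succeeds with probability at most $1/2$ unless all $M-1$ possible inputs have appeared. By the coupon collector bound, confidence $3/4$ requires $\Omega(\varepsilon^{-1}\log(1/\varepsilon))$ samples, whichever synthesizer DIGITS uses.

**Several Candidates per Labeling.** Now let $M$ and the distribution be arbitrary, and consider the programs that reject every sample. If there are at least $2/\varepsilon$ of them, list any $\lceil2/\varepsilon\rceil$. They accept different inputs, so one of them accepts with probability at most $\varepsilon/2$. It is $\varepsilon$-close to the target unless $i$ has probability above $\varepsilon/2$, in which case $(2/\varepsilon)\ln(1/\delta)$ samples are likely to contain $i$. If there are fewer such programs, a few extra inputs tell them all apart, and these inputs need not be sampled.

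PGE extends this alternative to arbitrary repair models.

## 3 The Enumeration Problem

**Program Model.** We identify a program with a function $\Omega\to\{0,1\}$ on an input space $\Omega$. A *repair model* $R$ is a nonempty set of programs.

**Preconditions and Postconditions.** A *precondition* is a probability distribution $\mathbb P$ on $\Omega$, and $Er(Q,Q')=\mathbb P(Q\ne Q')$. A *postcondition* determines which programs are *correct*; its syntax plays no role here. As in [1], $\hat P\in R$ is *$\alpha$-robust* if every $Q\in R$ with $Er(\hat P,Q)\le\alpha$ is correct. We write $\Pr$ for probabilities over the samples.

**Dimensions.** A set $Z$ of programs *shatters* a finite set $\tau\subseteq\Omega$ if it realizes all $2^{|\tau|}$ labelings of $\tau$. In particular, $Z$ shatters $\emptyset$ exactly when $Z\neq\emptyset$. The *VC dimension* $k$ of $R$ is the largest size of a shattered set. The *dual VC dimension* $k^*$ is the largest $t$ such that some $t$ programs of $R$ produce all $2^t$ output vectors as the input varies. We round both numbers up to 1 if they are 0.

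**Enumerators.** An *enumerator* maps $n$ independent samples from $\mathbb P$ to a list of members of $R$ of bounded length. It has no other access to $\mathbb P$. It *$(\varepsilon,\delta)$-converges* if, for every $\mathbb P$ and every $\hat P\in R$,

$$\Pr\big[\text{some listed }P'\text{ has }Er(\hat P,P')\le\varepsilon\big]\ge1-\delta .$$

Throughout, $0<\varepsilon,\delta<1$. The sampling and synthesis phases of DIGITS form such an enumerator with $n=\lceil\mathrm{VCcost}(\varepsilon,\delta,k)\rceil$.

**Measurability.** Theorem 1 needs no measurability assumption when $\mathbb P$ is discrete, and hence none when $\Omega$ is countable. For other preconditions we make the customary assumptions: $R$ is regular enough for the uniform convergence theorem [23] to apply, and the displayed event is measurable. Theorem 2 holds for all Borel preconditions without further assumptions.

## 4 Probe-Guided Enumeration

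**Probes.** Over an infinite input space, we sometimes need to evaluate programs at a limit of inputs, such as $+\infty$. A *probe* is an ultrafilter on $\Omega$. We say that a probe $z$ *lies in* $A\subseteq\Omega$ if $A$ belongs to $z$, and we put $Q(z)=1$ exactly when $z$ lies in $Q^{-1}(1)$. Every input is a probe, and for finite $\Omega$ there are no others. We use two standard properties.

- *Transfer:* Given a probe and finitely many subsets of $\Omega$, some input lies in exactly the same subsets as the probe.
- *Compactness:* The probes form a compact space in which, for every $A\subseteq\Omega$, the probes lying in $A$ form a closed set.

Let $\Pi$ be a finite partition of $\Omega$ into cells, $Y$ a set of probes, and $\hat P$ a program. An input $x$ is *settled* if $\hat P(z)=\hat P(x)$ for every $z\in Y$ that lies in the cell of $x$.

**Lemma 1 (Synthesis on settled inputs).** *Let $\emptyset\ne Z\subseteq R$ and let $\Pi$ be a finite partition of $\Omega$. There are a set of probes $Y(Z,\Pi)$ and a list $L(Z,\Pi)\subseteq Z$, with sizes bounded in terms of $k$, $\varepsilon$, and $|\Pi|$, such that the following holds. For every $\hat P\in Z$ and every discrete $\mathbb P$, some $P'\in L(Z,\Pi)$ satisfies*

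$$\mathbb P\big(\{x : x\text{ is settled and }P'(x)\ne\hat P(x)\}\big)\le\varepsilon/3 .$$

We fix one choice of $Y(Z,\Pi)$ and $L(Z,\Pi)$ for each pair $(Z,\Pi)$.

**Samples.** We use the parameters

$$\eta=\frac{\delta^{1/(2k)}}{20},\qquad u=16(kk^*)^2,\qquad \ell=\Big\lceil4\ln\frac u\eta\Big\rceil,\qquad m=\Big\lfloor\frac1{\varepsilon u\ell}\Big\rfloor,$$

$$w=\Big\lceil\frac6\varepsilon\Big(4\log_2\frac2\eta+8k\log_2(156\,k u^2\ell^2)\Big)\Big\rceil .$$

A *block* consists of $m$ samples, where $m=0$ is allowed. A *group* consists of $\ell$ blocks. Each round draws $u$ groups, which together contain at most $1/\varepsilon$ samples.

**Cells.** Write $Z_{x,e}=\{Q\in Z:Q(x)=e\}$. For $J\subseteq\{1,\dots,u\}$, the finite partition $\Pi_{Z,J}$ puts $x$ and $x'$ in the same cell when

$$Z_{x,e}\text{ shatters }\tau\iff Z_{x',e}\text{ shatters }\tau$$

for both $e\in\{0,1\}$ and every subset $\tau$ of every block in the groups indexed by $J$.

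> **Algorithm 1.** PGE$(R,\varepsilon,\delta)$
>
> Start with the single class $R$ and an empty list. Repeat the following $4k$ times, then return the list.
>
> 1. Draw $u$ fresh groups and two fresh sequences $V,V'$ of $w$ samples each.
> 2. Split each current class $Z$ into parts $Z^\circ$ according to the outputs on $V$.
> 3. For each part $Z^\circ$ of each class $Z$, and each $J\subseteq\{1,\dots,u\}$, add $L(Z^\circ,\Pi_{Z,J})$ to the list.
> 4. Split each $Z^\circ$ according to the outputs on $V'$ and on $\bigcup_J Y(Z^\circ,\Pi_{Z,J})$. The nonempty pieces are the classes of the next round.

### 4.1 Convergence of PGE

For nonempty $Z$, let $d_Z(B)$ be the largest size of a subset of $B$ shattered by $Z$. We measure progress by

$$\Phi(Z)=\mathbb E_{B\sim\mathbb P^m}\,[d_Z(B)] .$$

This potential lies in $[0,k]$ and cannot increase when $Z$ shrinks.

**Lemma 2 (Progress in one round).** *Let $\mathbb P$ be discrete and $\hat P\in R$. Fix a round and the samples of all earlier rounds. Let $Z$ and $Z'$ be the classes containing $\hat P$ before and after the round. The probability that both of the following occur is at most $5\eta$:*

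1. *the round lists no program within distance $\varepsilon$ of $\hat P$;*
2. *$\Phi(Z')\ge\Phi(Z)-\frac12$.*

Informally, a largest shattered subset of a block predicts the target's output, except on inputs that would enlarge it. Those inputs form a region of probability $\mathrm{poly}(k,u,\ell)\cdot\varepsilon$. The sample $V$ handles this region, paying only the logarithm of the polynomial factor. If the potential does not drop, then many of the shattered sets survive the round, and the dual VC dimension prevents the probes from refuting all combinations of their predictions.

**Theorem 1 (Convergence of PGE).** *There is an absolute constant $C$ with the following property. For every repair model $R$ of VC dimension $k$ and dual VC dimension $k^*$, the enumerator* PGE$(R,\varepsilon/2,\delta)$ *$(\varepsilon,\delta)$-converges and draws at most*

$$\frac C\varepsilon\Big(k^2\ln(2kk^*)+\ln\frac1\delta\Big)\ =\ O\Big(\frac{k^3+\log(1/\delta)}\varepsilon\Big)$$

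*samples. The length of its list is bounded in terms of $k$, $\varepsilon$, and $\delta$ alone.*

To obtain a repair, we keep the verification phase of DIGITS: among the correct listed programs, return one closest to $P$.

**Corollary 1 (Convergence to a robust repair).** *Let $\hat P$ be $\alpha$-robust and $\varepsilon\le\alpha$. With probability at least $1-\delta$, the enumerator of Theorem 1 lists a correct $P'\in R$ with $Er(\hat P,P')\le\varepsilon$, and the returned repair is at distance at most $Er(P,\hat P)+\varepsilon$ from $P$.*

We can always run whichever of DIGITS and PGE draws fewer samples. The term $k\log(1/\varepsilon)$ of [1] is then replaced, up to a constant, by $k\min\{\log(2/\varepsilon),\,k\log(2kk^*)\}$.

## 5 An Explicit Enumerator for Sketches

**Repair Model.** A *sketch with $p\ge1$ holes* is a family $R=\{P_\theta:\theta\in\mathbb R^p\}$ of programs on real vectors such that $\{(\theta,x):P_\theta(x)=1\}$ is semialgebraic. This covers the loop-free programs of [1] with their constants replaced by holes.

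Consider a semialgebraic Boolean function $F(\theta',t,x)$ whose last hole is $t$. A *breakpoint of $x$ at $\theta'$* is a value of $t$ at which $F(\theta',\cdot,x)$ is not locally constant. The number of breakpoints is uniformly bounded. The $j$-th smallest, $b_j(\theta',x)$, is a semialgebraic function if we set it to 0 where it does not exist [5].

**Eliminating Holes.** Given $n$ samples, we build a tree of depth $p$ whose root is the sketch. This is a form of virtual substitution [20]. A node $F$ has the following children, where $s$ ranges over the samples and $j$ runs up to the bound on the number of breakpoints:

$$\text{(a) }F(\theta',b_j(\theta',s),x),\qquad\text{(b) }\lim_{t\downarrow b_j(\theta',s)}F(\theta',t,x),\qquad\text{(c) }\lim_{t\to-\infty}F(\theta',t,x).$$

By quantifier elimination and induction on the depth, every node arises by plugging samples into one of finitely many semialgebraic predicates. Hence one bound $M$ on the number of breakpoints, depending only on the sketch, serves all nodes.

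**Filling Holes.** Each root-to-leaf path $F_p,\dots,F_0$, where $F_i$ has $i$ holes, yields one candidate $P_\theta$. We choose $\theta_1,\dots,\theta_p$ in order.

Suppose $\theta_{<i}$ has been chosen. If $F_{i-1}$ is a child of type (a), put $\theta_i=b_j(\theta_{<i},s)$. Otherwise, let $a=b_j(\theta_{<i},s)$ for type (b) and $a=-\infty$ for type (c). Let $a^+$ be the least breakpoint above $a$ of any sample, for $F_i$ at $\theta_{<i}$, or $+\infty$ if there is none. Choose $\theta_i\in(a,a^+)$ by a fixed semialgebraic rule, such as the midpoint when both ends are finite.

**Theorem 2 (Convergence for sketches).** *For every sketch with $p$ holes, this enumerator lists at most $(2Mn+1)^p$ programs, and it $(\varepsilon,\delta)$-converges whenever*

$$n\ \ge\ \frac{1.6}{\varepsilon}\Big(2p+\ln\frac1\delta\Big).$$

*In particular, it satisfies the conclusion of Corollary 1.*

For a fixed sketch, each candidate costs $O(n)$ evaluations of fixed semialgebraic functions. The hiring sketch of [1] has $p=k=2$. At $\varepsilon=0.01$ and $\delta=0.05$, VCcost prescribes 18,680 samples, whereas Theorem 2 prescribes 1,120.

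## 6 Lower Bound

Longer lists cannot reduce the sample size indefinitely.

**Theorem 3 (Necessary sample size).** *For every $k\ge1$ there is a sketch with $k$ holes and VC dimension $k$ such that, for $\varepsilon\le1/16$ and $\delta\le1/2$, every enumerator that $(\varepsilon,\delta)$-converges draws at least $(k+\ln(1/\delta))/(40\varepsilon)$ samples.*

The proof adapts the classical PAC lower bound [12]. A bound of order $1/\varepsilon$ for the related task of learning with public data appears in [2].

## 7 Related Work

**Probabilistic Repair and Synthesis.** Drews, Albarghouthi, and D'Antoni [11] showed that the trie-based implementation of DIGITS makes $O(n^{k+1})$ synthesis calls, and they added property-directed pruning. Their convergence guarantee keeps the sample size VCcost.

**Optimal and Proper Learning.** Hanneke [15] attained sample size $O((k+\log(1/\delta))/\varepsilon)$ using majority votes. Hopkins, Kane, Lovett, and Mahajan [17] run a learner on all labelings of a sample and obtain *non-uniform covers* at the same sample size, with members that need not lie in $R$. In their terminology, Theorem 1 constructs finite *proper* non-uniform covers.

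For learners confined to $R$, the logarithm can be replaced by a function of the star number [16] or of the projection number [6]. Both can be infinite at VC dimension 1, and a learner that returns one member of $R$ cannot avoid the logarithm in general [6,10].

**Sample Compression.** Chernikov [9] proved that every VC class has a proper compression scheme of size $2^{O(k)}$. The standard generalization bound for such a scheme retains the factor $\log(1/\varepsilon)$. We do not use his theorem, but we take three ideas from its proof:

- predicting labels from shattered sets, which goes back to Hanneke [14];
- testing a partial labeling on points that hit its disagreement sets;
- descending on the VC dimension restricted to a sample.

A dichotomy between a good mixture and a small net, as in Lemma 1, is also used in proper online learning [8]. The new part is Lemma 2, whose short blocks, leave-one-group-out analysis, and localization remove the logarithm and keep the dependence on $k$ polynomial.

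**Real Parameters.** Theorem 2 combines virtual substitution [20], and the replacement of infinitesimal solutions by real ones [19], with the statistically equivalent blocks of Tukey [22] and Fraser [13]. Eliminating parameters one at a time also underlies compression schemes for o-minimal classes [18]. Binomial tail bounds of the same form are known for convex scenario programs [7]; Theorem 2 requires no convexity.

## A Proofs

We use the following classical facts about a family of sets of VC dimension at most $k$.

- **Nets [4].** With probability at least $1-\delta$, a sample of size at least $\mathrm{VCcost}(\varepsilon,\delta,k)$ meets every member of probability greater than $\varepsilon$.
- **Uniform convergence [23].** Once the sample size exceeds a bound depending only on $k,\gamma,\delta$, with probability at least $1-\delta$ the frequency of every member is within $\gamma$ of its probability.
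- **Counting [3,21].** The family has at most $(N+1)^k$ traces on $N$ points, and its dual has VC dimension less than $2^{k+1}$. In particular, any $N$ programs of $R$ produce at most $(N+1)^{k^*}$ output vectors.

**Proof of Lemma 1.** Start by putting one input from each cell into $Y$. Then consider each of the $3^{|\Pi|}$ functions $g:\Omega\to\{0,1,*\}$ that are constant on cells. For $Q\in Z$ let

$$F_Q=\{x:g(x)\ne *\text{ and }Q(x)\ne g(x)\}.$$

Any set shattered by the family $\{F_Q\}$ is shattered by $Z$, so this family has VC dimension at most $k$.

For a finite nonempty $Z_0\subseteq Z$, inputs have finitely many membership patterns in the sets $F_Q$ with $Q\in Z_0$. The minimax theorem therefore gives one of the following:

- (i) a distribution $\mu$ on $Z_0$ with $\mu(\{Q:x\in F_Q\})\le\varepsilon/6$ for every $x$;
- (ii) a finitely supported distribution $\nu$ on $\Omega$ with $\nu(F_Q)>\varepsilon/6$ for every $Q\in Z_0$.

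Call $g$ *feasible* if (i) holds for some $Z_0$. In that case, uniform convergence for the dual family gives a nonempty multiset of programs from $Z_0$, of size bounded in terms of $k$ and $\varepsilon$, such that each $x$ lies in $F_Q$ for at most an $\varepsilon/3$ fraction of them. Add these programs to $L$. By averaging, for every discrete $\mathbb P$ one of them has $\mathbb P(F_Q)\le\varepsilon/3$.

If $g$ is not feasible, then (ii) holds for every $Z_0$. The net theorem gives $N=N(k,\varepsilon)$ inputs that meet every $F_Q$ with $Q\in Z_0$. Thus the closed sets

$$\{(z_1,\dots,z_N):\text{some probe }z_j\text{ lies in }F_Q\},\qquad Q\in Z,$$

have the finite intersection property. By compactness, there are $N$ probes such that, for every $Q\in Z$, one of them lies in $F_Q$. Add these probes to $Y$. This completes the construction and gives the size bounds.

Now fix $\hat P\in Z$. On each cell, let $g=e$ if $\hat P$ has the value $e$ at all probes of $Y$ in that cell, and let $g=*$ if it takes both values. No probe of $Y$ lies in the set $F_{\hat P}$ for this $g$, so $g$ is feasible. Hence some $P'\in L$ has $\mathbb P(F_{P'})\le\varepsilon/3$. Every settled input satisfies $g(x)=\hat P(x)$, so every settled input with $P'(x)\ne\hat P(x)$ belongs to $F_{P'}$. ∎

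**Proof of Lemma 2.** Let $Z^\circ$ be the part of $Z$ that agrees with $\hat P$ on $V$. Write $Y_J=Y(Z^\circ,\Pi_{Z,J})$ and $L_J=L(Z^\circ,\Pi_{Z,J})$. Call an input *$J$-settled* if it is settled with respect to $\Pi_{Z,J}$, $Y_J$, and $\hat P$. The definition of $w$ gives $e^{-\varepsilon w/24}\le\eta$.

*Step 1: A small exceptional region.* For a block $B$, let

$$X(B)=\{x:d_Z(B\cup\{x\})>d_Z(B)\}.$$

In any sequence of $m+1$ inputs, fix at most $k$ positions that carry a largest shattered subset. Deleting any other position leaves $d_Z$ unchanged. By exchangeability,

$$\mathbb E_B[\mathbb P(X(B))]\le \frac{k}{m+1}.$$

Call $B$ *light* if $\mathbb P(X(B))\le4k/(m+1)$. By Markov's inequality, a block is light with probability at least $3/4$. Let $U$ be the union of $X(B)$ over the light blocks of the round. Since $m+1>1/(\varepsilon u\ell)$,

$$q:=\mathbb P(U)\le u\ell\cdot\frac{4k}{m+1}\le4ku^2\ell^2\varepsilon .$$

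The set $U$ does not depend on $V$ or $V'$.

*Step 2: Errors inside $U$.* We claim that, except with probability $2\eta$,

$$\mathbb P(\{x\in U:Q(x)\ne\hat P(x)\})\le\varepsilon/3\quad\text{for all }Q\in Z^\circ. \tag{1}$$

Condition on the blocks. The claim is trivial if $q\le\varepsilon/3$. Otherwise, by the Chernoff bound, at least $wq/2$ samples of $V$ fall in $U$, except with probability $e^{-wq/8}\le\eta$. Given their number, these samples are independent with law $\mathbb P(\cdot\mid U)$. Since $39q/\varepsilon\le156ku^2\ell^2$, we have

$$wq/2\ \ge\ \mathrm{VCcost}\big(\varepsilon/(3q),\,\eta,\,k\big).$$

As $Q$ ranges over $Z$, the sets $\{x\in U:Q(x)\ne\hat P(x)\}$ form a family of VC dimension at most $k$. Except with a further probability $\eta$, the sample $V$ therefore meets each of these sets whose $\mathbb P$-probability exceeds $\varepsilon/3$. It meets none of those with $Q\in Z^\circ$, which proves (1).

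*Step 3: Each group has a surviving block.* For $1\le i\le u$, define

$$Z_i=\{Q\in Z^\circ: Q\text{ agrees with }\hat P\text{ on }V'\text{ and on }Y_J\text{ for every }J\not\ni i\}.$$

Then $Z'\subseteq Z_i\subseteq Z$, and $Z_i$ does not depend on group $i$. Call a block $B$ of group $i$ *useful* if it is light and $d_{Z_i}(B)=d_Z(B)$.

Condition on all samples outside group $i$, and suppose that $\Phi(Z_i)\ge\Phi(Z)-\frac12$. For each block of group $i$, the nonnegative integer $d_Z(B)-d_{Z_i}(B)$ has mean at most $1/2$, so it vanishes with probability at least $1/2$. The $\ell$ blocks are thus independently useful, each with probability at least $1/4$.

Condition 2 of the lemma implies $\Phi(Z_i)\ge\Phi(Z)-\frac12$ for all $i$. Hence the probability that condition 2 holds and some group has no useful block is at most $u(3/4)^\ell\le\eta$.

*Step 4: Many index sets settle $V'\setminus U$.* This step is deterministic. Suppose every group $i$ has a useful block $B_i$. We show that, for at least half of the sets $J$, every input in $V'\setminus U$ is $J$-settled.

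Choose $\tau_i\subseteq B_i$ of size $d_Z(B_i)$ that is shattered by $Z_i$. Choose $W_i\subseteq Z_i$ of size at most $2^k$ that shatters $\tau_i$. For a probe $z$, let

$$I(z)=\{i: Q(z)\ne\hat P(z)\text{ for some }Q\in W_i\}.$$

This set is determined by the outputs of at most $u2^k+1$ programs. By transfer and counting, it takes at most $(u2^k+2)^{k^*}$ values. With $t=kk^*$ and $u=16t^2$,

$$k^*\log_2(u2^k+2)\le k^*(k+5+2\log_2t)\le8t^2\le u-1 .$$

So at least half of the sets $J$ are not of the form $I(z)$. It remains to show that $J$ has this form whenever some $x\in V'\setminus U$ is not $J$-settled.

Take such an $x$ and put $e=\hat P(x)$. Some $z\in Y_J$ lies in the cell of $x$ and has $\hat P(z)=1-e$. We check that $I(z)=J$.

- Let $i\notin J$. The members of $W_i\subseteq Z_i$ agree with $\hat P$ on $Y_J$, so $i\notin I(z)$.
- Let $i\in J$, and suppose $i\notin I(z)$. Then all members of $W_i$ output $1-e$ at $z$. By transfer, they all output $1-e$ at some input $x'$ in the cell of $x$. Thus $Z_{x',1-e}$ shatters $\tau_i$, and by the definition of $\Pi_{Z,J}$ so does $Z_{x,1-e}$. Since $x\in V'$, we also have $W_i\subseteq Z_{x,e}$, so $Z_{x,e}$ shatters $\tau_i$. Consequently $x\notin\tau_i$ and $Z$ shatters $\tau_i\cup\{x\}$. This puts $x$ in $X(B_i)\subseteq U$, a contradiction.

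*Step 5: From $V'$ to the precondition.* Let $N_J$ be the set of inputs outside $U$ that are not $J$-settled. The sets $N_J$ depend on the blocks and on $V$, but not on $V'$.

Suppose (1) holds and $\mathbb P(N_J)\le\varepsilon/3$ for some $J$. Lemma 1 gives $P'\in L_J\subseteq Z^\circ$ whose disagreement with $\hat P$ on the $J$-settled inputs has probability at most $\varepsilon/3$. Every other input lies in $U$ or $N_J$, and each of these contributes at most $\varepsilon/3$. So $Er(\hat P,P')\le\varepsilon$.

Therefore, outside the exceptional events of Steps 2 and 3, conditions 1 and 2 together imply the following event: every $N_J$ has probability greater than $\varepsilon/3$, and yet $V'$ misses $N_J$ for at least half of the sets $J$.

Condition on blocks and $V$ for which every $N_J$ is that large. The expected fraction of sets $J$ with $V'\cap N_J=\emptyset$ is at most $e^{-\varepsilon w/3}\le\eta$. By Markov's inequality, the event has probability at most $2\eta$. The total is $2\eta+\eta+2\eta=5\eta$. ∎

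**Proof of Theorem 1.** We first analyze PGE$(R,\varepsilon,\delta)$ for discrete $\mathbb P$. The classes containing $\hat P$ form a decreasing chain, so $\Phi$ drops by more than $1/2$ in fewer than $2k$ rounds. If no listed program is within $\varepsilon$ of $\hat P$, the event of Lemma 2 thus occurs in at least $2k$ of the $4k$ rounds. Lemma 2 holds conditionally on earlier rounds, so this has probability at most

$$\binom{4k}{2k}(5\eta)^{2k}\le(20\eta)^{2k}=\delta .$$

The number of samples is at most $4k(1/\varepsilon+2w)$. We have $k\ln\ell\le k\ln k+\ell$ and $\ell=O(\ln u+\ln(1/\eta))$. Hence

$$\varepsilon w=O\big(k\ln(2kk^*)+\ln(1/\eta)\big)=O\Big(k\ln(2kk^*)+\frac{\ln(1/\delta)}{k}\Big).$$

This gives the stated sample size, and $k^*<2^{k+1}$ gives its second form. Each partition $\Pi_{Z,J}$ has at most $4^{u\ell2^m}$ cells. By Lemma 1 and induction on the rounds, the numbers of classes and of listed programs are bounded in terms of $k,\varepsilon,\delta$. Replacing $\varepsilon$ by $\varepsilon/2$ changes only the constant in the sample size.

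Now let $\mathbb P$ be arbitrary, and let $E\subseteq\Omega^n$ be the event that PGE$(R,\varepsilon/2,\delta)$ lists no program within $\varepsilon$ of $\hat P$. Draw a pool of $N$ samples from $\mathbb P$, and form $S$ by choosing $n$ pool positions uniformly with replacement.

As $N\to\infty$, with probability $1-o(1)$ all distances to $\hat P$ under the empirical distribution of the pool are within $\varepsilon/2$ of their true values. For such a pool, the discrete case bounds the conditional probability of $S\in E$ by $\delta$. With probability $1-o(1)$ the chosen positions are distinct, and given this, $S$ has law $\mathbb P^n$. Thus $\mathbb P^n(E)\le\delta$. ∎

**Proof of Corollary 1.** With probability at least $1-\delta$, some listed $P'\in R$ is within $\varepsilon\le\alpha$ of $\hat P$. It is correct by robustness. The returned program is no farther from $P$ than $P'$ is, and $Er(P,P')\le Er(P,\hat P)+\varepsilon$ by the triangle inequality. ∎

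**Proof of Theorem 2.** Each node has at most $2Mn+1$ children, which bounds the list. Fix $\hat P=P_{\hat\theta}$. We define a path and $2p$ *scores* $f:\Omega\to[-\infty,\infty]$. An input *exceeds* a score $f$ if $f(x)>\max_sf(s)$, where $s$ ranges over the samples.

*Going down.* For $i=p,\dots,1$, let $f(x)$ be the largest breakpoint of $x$ that is at most $\hat\theta_i$, for $F_i$ at $\hat\theta_{<i}$. Put $f(x)=-\infty$ if there is none, and let $b=\max_sf(s)$.

If $b=-\infty$, take the child of type (c). Otherwise take a sample and a breakpoint index that attain $b$, with type (a) if $b=\hat\theta_i$ and type (b) if $b<\hat\theta_i$. If $x$ does not exceed $f$, then

$$F_{i-1}(\hat\theta_{<i},x)=F_i(\hat\theta_{\le i},x).$$

For type (a) this is the definition. For the other types it holds because $x$ has no breakpoint in $(b,\hat\theta_i]$.

*Going up.* Let $P_\theta$ be the candidate of this path. For $i=1,\dots,p$, use a constant score if $F_{i-1}$ has type (a). Otherwise let $-f(x)$ be the least breakpoint of $x$ above $a$, for $F_i$ at $\theta_{<i}$, or $+\infty$ if there is none. Then $\max_sf(s)=-a^+$, and an input that does not exceed $f$ has no breakpoint in $(a,a^+)$. In all cases, such an input satisfies

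$$F_i(\theta_{\le i},x)=F_{i-1}(\theta_{<i},x).$$

Chaining these equalities gives $\hat P(x)=F_0(x)=P_\theta(x)$ for every $x$ that exceeds none of the scores $f_1,\dots,f_{2p}$.

*The probability of exceeding a score.* Note that $n\ge2p$. Attach an independent uniform mark $\xi\in[0,1]$ to each sample, and let $\mu$ be the law of a marked sample. At step $r$, *select* the not yet selected sample whose pair $(f_r(s),\xi)$ is lexicographically largest.

The maximum of $f_r$ over all samples is attained by one of the first $r$ selected samples. When going down, use the earliest selected sample that attains it. Then $f_{r+1}$ is a measurable function of the first $r$ selected samples.

Let $C_0=\Omega\times[0,1]$, and let $C_r$ consist of the points $(x,\xi)\in C_{r-1}$ whose pair $(f_r(x),\xi)$ is below that of the $r$-th selected sample. By induction, given the first $r$ selections, the remaining samples are independent with law $\mu(\cdot\mid C_r)$. The marks make ties have probability zero. Therefore, given the earlier selections, $\mu(C_r)/\mu(C_{r-1})$ is distributed as the maximum of $n-r+1$ independent uniform variables on $[0,1]$.

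The decreasing order statistics of $n$ uniform variables obey the same recursion. Hence $\mu(C_{2p})$ is distributed as the $2p$-th largest of them. If $(x,\xi)\in C_{2p}$, then $x$ exceeds no score, so $Er(\hat P,P_\theta)\le1-\mu(C_{2p})$. For $X\sim\mathrm{Binomial}(n,\varepsilon)$, we obtain

$$\Pr[Er(\hat P,P_\theta)>\varepsilon]\le\Pr[X<2p]\le e^{2p}\,\mathbb E[e^{-X}]\le e^{2p-(1-1/e)\varepsilon n}\le\delta,$$

since $1.6(1-1/e)>1$. The proof of Corollary 1 applies unchanged. ∎

**Proof of Theorem 3.** Let $P_\theta(j,x)$ be true exactly when $j\in\{1,\dots,k\}$ and $x\ge\theta_j$. This sketch has VC dimension $k$. Suppose an enumerator $(\varepsilon,\delta)$-converges with $n$ samples and lists at most $\Lambda$ programs.

Choose $\hat\theta$ uniformly from $\{1,\dots,N\}^k$. For each $j$, give probability $4\varepsilon/k$ to each of $(j,\hat\theta_j-1)$ and $(j,\hat\theta_j)$. Give the remaining probability $1-8\varepsilon$ to $(0,0)$.

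Call $j\in\{1,\dots,k\}$ *unseen* if no sample has first coordinate $j$. Given the samples, $\hat\theta_j$ is still uniform for each unseen $j$. A fixed program agrees with the target on both inputs of index $j$ for at most one value of $\hat\theta_j$. So, except with probability $k\Lambda/N$, every listed program errs on an input of every unseen index. If more than $k/4$ indices are unseen, its error then exceeds $\varepsilon$.

The distribution of the number of unseen indices does not depend on $N$. Letting $N\to\infty$ gives

$$\delta\ge\Pr[\text{more than }k/4\text{ indices are unseen}].$$

The expected number of seen indices is at most $8\varepsilon n$. Markov's inequality gives $1/2\le1-\delta\le32\varepsilon n/(3k)$, so $k\le64\varepsilon n/3$. Also, all indices are unseen with probability $(1-8\varepsilon)^n\ge e^{-16\varepsilon n}$, so $\ln(1/\delta)\le16\varepsilon n$. Adding the two bounds gives $k+\ln(1/\delta)\le40\varepsilon n$. ∎

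## References

1. Albarghouthi, A., D'Antoni, L., Drews, S.: Repairing decision-making programs under uncertainty. In: CAV 2017. LNCS, vol. 10426, pp. 181–200 (2017)
2. Alon, N., Bassily, R., Moran, S.: Limits of private learning with access to public data. In: NeurIPS (2019)
3. Assouad, P.: Densité et dimension. Ann. Inst. Fourier **33**(3) (1983)
4. Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Learnability and the Vapnik–Chervonenkis dimension. J. ACM **36**(4), 929–965 (1989)
5. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)
6. Bousquet, O., Hanneke, S., Moran, S., Zhivotovskiy, N.: Proper learning, Helly number, and an optimal SVM bound. In: COLT (2020)
7. Campi, M.C., Garatti, S.: The exact feasibility of randomized solutions of uncertain convex programs. SIAM J. Optim. **19**(3) (2008)
8. Chase, Z., Mehalel, I.: Optimal randomized proper online learning. arXiv:2609.21445 (2026)
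9. Chernikov, A.: Proper sample compression schemes for VC classes. arXiv:2611.40502 (2026)
10. Daniely, A., Shalev-Shwartz, S.: Optimal learners for multiclass problems. In: COLT (2014)
11. Drews, S., Albarghouthi, A., D'Antoni, L.: Efficient synthesis with probabilistic constraints. In: CAV (2019). arXiv:1905.08364
12. Ehrenfeucht, A., Haussler, D., Kearns, M., Valiant, L.: A general lower bound on the number of examples needed for learning. Inf. Comput. **82**(3) (1989)
13. Fraser, D.A.S.: Sequentially determined statistically equivalent blocks. Ann. Math. Stat. **22** (1951)
14. Hanneke, S.: Activized learning: transforming passive to active with improved label complexity. J. Mach. Learn. Res. **13**, 1469–1587 (2012)
15. Hanneke, S.: The optimal sample complexity of PAC learning. J. Mach. Learn. Res. **17** (2016)
16. Hanneke, S.: Refined error bounds for several learning algorithms. J. Mach. Learn. Res. **17** (2016)
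17. Hopkins, M., Kane, D.M., Lovett, S., Mahajan, G.: Realizable learning is all you need. TheoretiCS (2024). arXiv:2111.04746
18. Johnson, H.R., Laskowski, M.C.: Compression schemes, stable definable families, and o-minimal structures. Discrete Comput. Geom. **43** (2010)
19. Košta, M., Sturm, T., Dolzmann, A.: Better answers to real questions. J. Symb. Comput. **74** (2016)
20. Loos, R., Weispfenning, V.: Applying linear quantifier elimination. Comput. J. **36**(5) (1993)
21. Sauer, N.: On the density of families of sets. J. Comb. Theory Ser. A **13** (1972)
22. Tukey, J.W.: Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case. Ann. Math. Stat. **18** (1947)
23. Vapnik, V.N., Chervonenkis, A.Ya.: On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl. **16**(2) (1971)
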